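# A short convergence proof for shrinking projection extragradient methods for non-monotone equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Strodiot, Vuong and Nguyen proved that two shrinking projection extragradient algorithms, each run with any of four linesearches, converge to a solution of an equilibrium problem in a real Hilbert space, the first weakly and the second strongly. They assume that the dual problem is solvable and that the equilibrium function vanishes on the diagonal, is convex in its second argument and is jointly weakly sequentially continuous. We give a short, self-contained proof of their full theorem. It rests on an estimate for a single iteration: on a bounded set, points whose proximal residual is bounded away from zero are cut off by a uniform margin. One argument gives this estimate, together with finite termination, for all four linesearches.

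**Keywords** Non-monotone equilibrium problems · Shrinking projection methods · Linesearches · Weak convergence · Strong convergence

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ and a function $f:\mathcal H\times\mathcal H\to\mathbb R$. The equilibrium problem $EP(f,C)$ of Blum and Oettli [4] and its dual ask, respectively, for a point of

$$S_E=\{x\in C: f(x,v)\ge0\ \ \forall v\in C\},\qquad S_D=\{x\in C: f(v,x)\le0\ \ \forall v\in C\}.$$

Extragradient methods with linesearches were developed for pseudo-monotone functions in [8, 15, 17]. For variational inequalities in $\mathbb R^n$, Ye and He [20] modified the method of Solodov and Svaiter [16] by retaining all previous cuts, so that solvability of the dual problem can replace monotonicity. Strodiot, Vuong and Nguyen [18] treated equilibrium problems in Hilbert spaces. Their main result [18, Theorem 5.1] covers two algorithms and four linesearches. If $S_D\neq\emptyset$ and conditions $(U_1)$–$(U_3)$ below hold, then the first algorithm converges weakly and the second strongly to a point of $S_E$.

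Related algorithms were later studied by Dinh and Kim [7], Burachik and Díaz Millán [5], and Deng, Hu and Fang [6]. Recently Dinh, Thanh, Tuyen and Chen [9] obtained strong convergence without joint weak continuity for methods with a different projection step. We know of no other proof of the complete theorem of [18].

The proof in [18] bounds a subsequence of the subgradients by means of the Brøndsted–Rockafellar theorem and a semicontinuity result for subdifferentials [19]. It then splits into cases according to whether the stepsizes approach zero. When they do, it takes weak limits in the last rejected test, separately for each linesearch. It also uses Mosco convergence, a lemma from [11], and earlier termination results for three of the linesearches. The later analysis in [6], which concerns one linesearch, avoids Mosco convergence but keeps the subdifferential result, the case distinction and the lemma from [11].

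Our aim is to prove the full theorem without these tools. Two observations make this possible.

1. Each cut is defined by an affine minorant of some $f(z,\cdot)$ that is positive at the current point. Its slope is therefore bounded by the values of $f$.
2. All four tests are passed as soon as one and the same error term is small. Uniform continuity makes this term small after a fixed number of trials.

Together they give a lower bound on the depth of a cut (Proposition 5.1), whose proof involves no sequence of iterates. The theorem follows because the projection steps force these depths to tend to zero.

Several ingredients are known, and we include their proofs. Section 3 consists of the classical Fejér–Opial argument [13] and the hybrid projection argument that goes back to Haugazeau (see [2, 12]). Proposition 4.1(b) condenses [18, Propositions 5.1–5.4]. Proposition 2.2 adapts the usual proof that a convex function bounded on bounded sets has bounded subgradients there (see [1]). Uniform continuity on bounded sets was used for Armijo searches in variational inequalities by Iusem and Nasri [10], and arguing by uniform progress away from solutions is a classical idea [14]. Our contribution is the resulting simplification of the proof.

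Section 2 collects the assumptions and elementary facts. Section 3 treats the projection steps, and Sect. 4 describes the algorithms and their linesearches. The depth estimate and the convergence theorem are proved in Sect. 5.

## 2 Preliminaries

As in [18], we assume that $S_D\ne\emptyset$ and that

- $(U_1)$ $f(x,x)=0$ for every $x\in\mathcal H$;
- $(U_2)$ $f(x,\cdot)$ is convex and continuous on $\mathcal H$ for every $x\in\mathcal H$;
- $(U_3)$ $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $\mathcal H$.

For $\varepsilon\ge0$ we write

$$\partial_2^\varepsilon f(z,x)=\{g\in\mathcal H: f(z,v)\ge f(z,x)+\langle g,v-x\rangle-\varepsilon\ \ \forall v\in\mathcal H\},$$

and we omit $\varepsilon$ when it is zero.

The only outside results we use are the following textbook facts [3]. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. A continuous convex function on $\mathcal H$ has a subgradient at every point, and its sum with $\frac12\|\cdot-x\|^2$ has a unique minimizer over $C$. Finally, the projection $p=P_Kx$ onto a nonempty closed convex set $K$ satisfies, for every $v\in K$,

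$$\langle v-p,x-p\rangle\le0,\quad\text{equivalently}\quad \|x-p\|^2+\|p-v\|^2\le\|x-v\|^2. \tag{2.1}$$

For $x\in C$, define the proximal point and the residual by

$$y(x)=\arg\min_{v\in C}\Big\{f(x,v)+\tfrac12\|v-x\|^2\Big\},\qquad r(x)=\|x-y(x)\|.$$

Let $y=y(x)$, $v\in C$ and $s\in(0,1)$. Comparing $y$ with $y+s(v-y)$ and using convexity, we get

$$0\le s\,[f(x,v)-f(x,y)]+s\langle y-x,v-y\rangle+\tfrac{s^2}{2}\|v-y\|^2.$$

Dividing by $s$ and letting $s\downarrow0$ gives

$$f(x,v)\ge f(x,y)+\langle x-y,v-y\rangle\qquad\forall v\in C. \tag{2.2}$$

In particular, with $v=x$,

$$r(x)^2\le-f(x,y(x)). \tag{2.3}$$

**Proposition 2.1** *The function $f$ is bounded and uniformly continuous on every bounded subset of $\mathcal H\times\mathcal H$.*

*Proof* Let $\{p_n\}$ and $\{q_n\}$ be bounded sequences in $\mathcal H\times\mathcal H$ with $\|p_n-q_n\|\to0$. Along a subsequence they have a common weak limit $p$, and along it both $f(p_n)$ and $f(q_n)$ tend to $f(p)$ by $(U_3)$. This rules out both $|f(p_n)|\to\infty$ and $\inf_n|f(p_n)-f(q_n)|>0$. □

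**Proposition 2.2** *Let $\ell$ be an affine function with gradient $g\in\mathcal H$. If $\ell\le f(z,\cdot)$ on $\mathcal H$ and $\ell(x)\ge0$, then $\|g\|\le\sup_{\|w\|\le1}f(z,x+w)$.*

*Proof* Take the supremum over $\|w\|\le 1$ in $\langle g,w\rangle\le\ell(x+w)\le f(z,x+w)$. □

## 3 A general projection scheme

Let $x^0\in C$. At stage $k$ a closed convex set $C_k\subset C$ is chosen, possibly depending on the previous stages. We put $u^k=P_{C_k}x^k$ and use one of the following rules throughout:

$$x^{k+1}=u^k, \tag{W}$$

$$x^{k+1}=P_{B_k\cap D_k\cap C}\,x^0, \tag{S}$$

where

$$B_k=\{v\in\mathcal H:\|u^k-v\|\le\|x^k-v\|\},\qquad D_k=\{v\in\mathcal H:\langle v-x^k,x^0-x^k\rangle\le0\}.$$

Each of $B_k$ and $D_k$ is a closed half-space or the whole space.

**Proposition 3.1** *If a point $v$ lies in every chosen set $C_k$, then all these projections exist. Under rule (S), $v$ also lies in every $D_k$.*

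*Proof* Only rule (S) needs an argument. We have $v\in D_0=\mathcal H$. Suppose $v\in D_k$. Since $v\in C_k\subset B_k\cap C$ by (2.1), the set $B_k\cap D_k\cap C$ contains $v$. So $x^{k+1}$ exists, and $v\in D_{k+1}$ by (2.1). □

**Theorem 3.1** *Suppose that $C_0\supset C_1\supset\cdots$ and $C_\infty:=\bigcap_kC_k\ne\emptyset$. Then $\{x^k\}$ is bounded, $\|x^k-u^k\|\to0$, and $\{x^k\}$ converges to a point of $C_\infty$, weakly under (W) and strongly under (S).*

*Proof* (a) *Boundedness and $\|x^k-u^k\|\to0$.* Under (W), inequality (2.1) gives

$$\|x^k-u^k\|^2\le\|x^k-v\|^2-\|x^{k+1}-v\|^2\qquad\forall v\in C_\infty .$$

Thus $\|x^k-v\|$ is nonincreasing, hence convergent, and both claims follow.

Under (S), put $d_k=\|x^k-x^0\|$. The inequality defining $D_k$ can be written as

$$\|v-x^k\|^2\le\|v-x^0\|^2-d_k^2\qquad\forall v\in D_k. \tag{3.1}$$

Taking $v\in C_\infty\subset D_k$ shows that $\{d_k\}$ is bounded. Taking $v=x^{k+1}$ shows that it is nondecreasing, with a finite limit $d$, and that $\|x^{k+1}-x^k\|\to0$. Since $x^{k+1}\in B_k$, we get $\|x^k-u^k\|\le2\|x^{k+1}-x^k\|\to0$.

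(b) *Every weak cluster point of $\{x^k\}$ lies in $C_\infty$.* By (a), such a point is also a weak cluster point of $\{u^k\}$. For each $n$, the weakly closed set $C_n$ contains all $u^k$ with $k\ge n$, and so it contains that point.

(c) *Convergence.* Let $p$ be a weak cluster point of $\{x^k\}$. Under (S) we have $\|p-x^0\|\le d$ and $p\in C_\infty\subset D_k$, so (3.1) gives $\|p-x^k\|^2\le d^2-d_k^2\to0$.

Under (W), let $q$ be any weak cluster point. By (a) and (b),

$$2\langle x^k,p-q\rangle=\|x^k-q\|^2-\|x^k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $q=p$. Therefore $x^k\rightharpoonup p$. □

## 4 Two algorithms and four linesearches

Fix $\alpha,\rho\in(0,1)$ and $\beta\in[0,\alpha]$. Let $x\in C$, write $y=y(x)$ and $r=r(x)$, and suppose that $r>0$. Each linesearch of [18] tries

$$t=\alpha^m,\qquad z=(1-t)x+ty,\qquad m=0,1,2,\dots,$$

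stops at the first $m$ that passes its test, and returns $z$ with a pair $(g,\varepsilon)$ as follows.

| Linesearch | Test | Pair $(g,\varepsilon)$ |
|---|---|---|
| 1 | $\langle g,x-y\rangle\ge\rho r^2$ | $g\in\partial_2f(z,z)$, chosen at each trial; $\varepsilon=0$ |
| 2 | $2\beta^m+f(z,y)\le-\rho r^2$ | $0\le\varepsilon\le\beta^{2m}$; $g\in\partial_2^\varepsilon f(z,z)$ |
| 3 | $f(z,x)-f(z,y)\ge\rho r^2$ | $g\in\partial_2f(z,x)$; $\varepsilon=\langle g,x-z\rangle-f(z,x)$ |
| 4 | $f(z,x)-f(z,y)+f(x,y)\ge-\rho r^2$ | as in Linesearch 3 |

The resulting *cut* is

$$H=\{v\in\mathcal H:\ell(v)\le0\},\qquad\text{where }\ \ell(v)=\langle g,v-z\rangle-\varepsilon .$$

For Linesearches 3 and 4 we have $\ell(v)=f(z,x)+\langle g,v-x\rangle$. In all four cases the choice of $g$ and $(U_1)$ give

$$\ell\le f(z,\cdot)\ \text{ on }\mathcal H. \tag{4.1}$$

Since $z\in C$, it follows that $S_D\subset H$.

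**Algorithms 1 and 2** [18]

*Step 0* Choose $x^0\in C$ and one of the four linesearches. Put $k=0$.

*Step 1* Compute $y^k=y(x^k)$. If $y^k=x^k$, stop.

*Step 2* Run the linesearch at $x^k$ and let $H_k$ be its cut.

*Step 3* Put $C_k=C\cap H_0\cap\dots\cap H_k$ and $u^k=P_{C_k}x^k$.

*Step 4* Compute $x^{k+1}$ by (W) in Algorithm 1 and by (S) in Algorithm 2. Increase $k$ by one and return to Step 1.

To treat the four tests together, put $\theta=\min\{\rho,1-\rho\}$ and associate with trial $m$ the error term

$$e_m=|f(z,x)|+|f(z,y)-f(x,y)|+2\beta^m .$$

**Proposition 4.1** *Let $x\in C$ with $r>0$. For each of the four linesearches:*

*(a) if $e_m\le\theta r^2$, then trial $m$ passes the test;*

*(b) at the accepted trial, $\ell(x)\ge\theta\,t\,r^2$.*

*Proof* (a) Both $-f(z,y)-2\beta^m$ and $f(z,x)-f(z,y)$ are at least $-f(x,y)-e_m$. This gives test 4 because $e_m\le\rho r^2$. It gives tests 2 and 3 because, by (2.3),

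$$-f(x,y)-e_m\ge(1-\theta)r^2\ge\rho r^2.$$

Test 2 in turn implies test 1, since $0\le 1-t<1$ and every $g\in\partial_2f(z,z)$ satisfies

$$(1-t)\langle g,x-y\rangle=\langle g,z-y\rangle\ge-f(z,y)\ge\rho r^2>0 .$$

(b) For Linesearch 1, $\ell(x)=t\langle g,x-y\rangle\ge t\rho r^2$.

For Linesearch 2, we have $\varepsilon\le\beta^{2m}\le t\beta^m$. By (4.1) and the test,

$$(1-t)\ell(x)=\ell(z)-t\ell(y)\ge-\varepsilon-tf(z,y)\ge t\rho r^2>0,$$

and so $\ell(x)\ge t\rho r^2$.

Tests 3 and 4 both imply $f(z,x)-f(z,y)\ge\theta r^2$, the latter by (2.3). Convexity gives $0=f(z,z)\le(1-t)f(z,x)+tf(z,y)$, and hence

$$\ell(x)=f(z,x)\ge t\,[f(z,x)-f(z,y)]\ge\theta\,t\,r^2. \qquad\square$$

## 5 Convergence of the extragradient methods

The next proposition is the main step of the proof.

**Proposition 5.1** *Let $X\subset C$ be nonempty and bounded, and let $\delta>0$. There is $\eta>0$ such that, at every $x\in X$ with $r(x)\ge\delta$, each of the four linesearches terminates and its cut satisfies $\operatorname{dist}(x,H)\ge\eta$.*

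*Proof* By Proposition 2.1, the number $L=\sup\{f(x,x+w):x\in X,\ \|w\|\le1\}$ is finite. Let $B$ be a ball containing all points within distance $L+1$ of $X$, and let $M>0$ be an upper bound for $f$ on $B\times B$.

Let $x\in X$ with $r\ge\delta$, and take $s\in\partial_2f(x,x)$. Proposition 2.2, applied to $\langle s,\cdot-x\rangle\le f(x,\cdot)$, gives $\|s\|\le L$. By (2.3),

$$r^2\le-f(x,y)\le\langle s,x-y\rangle\le Lr .$$

So $r\le L$. Consequently $y$ and all trial points lie in $B$, and $\|z-x\|\le\alpha^mL$ at trial $m$.

Now $f$ is uniformly continuous on $B\times B$, $f(x,x)=0$ and $\beta<1$. Hence there is an integer $N\ge1$, *independent of $x$*, such that $e_N\le\theta\delta^2$. By Proposition 4.1, the linesearch stops at some $m\le N$, and $\ell(x)\ge\theta\alpha^N\delta^2>0$.

By (4.1) and Proposition 2.2, $\|g\|\le M$. Every $v\in H$ therefore satisfies

$$\theta\alpha^N\delta^2\le\ell(x)-\ell(v)\le M\|x-v\| .$$

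Take $\eta=\theta\alpha^N\delta^2/M$. □

**Theorem 5.1** ([18, Theorem 5.1]) *Let $S_D\ne\emptyset$ and let $(U_1)$–$(U_3)$ hold. With any of Linesearches 1–4, Algorithms 1 and 2 are well defined. If either algorithm stops, its last iterate solves $EP(f,C)$. Otherwise $\{x^k\}$ converges to a solution of $EP(f,C)$, weakly for Algorithm 1 and strongly for Algorithm 2.*

*Proof* Step 2 terminates by Proposition 5.1 with $X=\{x^k\}$ and $\delta=r(x^k)$. Every $C_k$ contains $S_D$, so the projections exist by Proposition 3.1. If $y^k=x^k$, then $x^k\in S_E$ by (2.2).

Suppose that the algorithm does not stop. By Theorem 3.1, $\{x^k\}$ is bounded and converges in the stated sense to some $\bar x\in C$. Moreover, since $u^k\in H_k$,

$$\operatorname{dist}(x^k,H_k)\le\|x^k-u^k\|\to0 .$$

Proposition 5.1 with $X=\{x^k:k\ge0\}$ then shows that, for each $\delta>0$, only finitely many $k$ satisfy $r(x^k)\ge\delta$. Thus $\|x^k-y^k\|\to0$ and $y^k\rightharpoonup\bar x$. For $v\in C$, inequality (2.2) reads

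$$f(x^k,v)\ge f(x^k,y^k)+\langle x^k-y^k,v-y^k\rangle . \tag{5.1}$$

Letting $k\to\infty$ and using $(U_3)$, we obtain $f(\bar x,v)\ge f(\bar x,\bar x)=0$. Hence $\bar x\in S_E$. □

*Remark 5.1* The proof also works if the search starts at $m=1$. It works as well if the returned pair is replaced by any $\varepsilon\ge0$ and $g\in\partial_2^\varepsilon f(z,z)$ satisfying the general Armijo condition of [18], namely $\ell(x)\ge c\,t\,r^2$ with a fixed $c>0$. That condition simply takes the place of Proposition 4.1(b).

*Remark 5.2* Condition $(U_3)$ was used only in Proposition 2.1 and in the final limit. It can therefore be replaced by the conclusion of Proposition 2.1 together with, for Algorithm 1 only, weak sequential upper semicontinuity of $f(\cdot,v)$ on $C$ for each $v\in C$. Indeed, uniform continuity and $(U_1)$ give $f(x^k,y^k)\to0$, and (5.1) yields $f(\bar x,v)\ge\limsup_kf(x^k,v)\ge0$.

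In infinite dimensions these assumptions are strictly weaker. They hold for $f(x,y)=\langle x,y-x\rangle$, which violates $(U_3)$ because $f(w_n,0)=-1$ along any orthonormal sequence $\{w_n\}$.

*Remark 5.3* The companion result [18, Theorem 5.2] follows too. There $S_E\neq\emptyset$, $C_k=C\cap H_k$, and $f$ is pseudo-monotone, meaning that $f(x,v)\ge0$ implies $f(v,x)\le0$ for $x,v\in C$. In particular $S_E\subset S_D$.

Nestedness of the sets $C_k$ was used only for part (b) in the proof of Theorem 3.1. Part (a) and Proposition 5.1 still give $\|x^k-y^k\|\to0$. Passing to the limit in (5.1) along a subsequence then places every weak cluster point in $S_E\subset S_D\subset C_\infty$. This is the conclusion of part (b), and part (c) applies unchanged.

## 6 Conclusion

Under $(U_1)$–$(U_3)$ and solvability of the dual problem, the theorem of Strodiot, Vuong and Nguyen reduces to two facts. The projection steps make the iterates converge and force their distances to the cuts to tend to zero. On bounded sets, each linesearch keeps that distance bounded away from zero unless the proximal residual is small. The second fact needs only convexity, the identity $f(x,x)=0$, and the boundedness and uniform continuity of $f$ on bounded sets.
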